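# Infinite Width Graph Attention Kernels in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Process (GP) and the Neural Tangent Kernel (NTK) of the Graph Attention Network GAT\* have closed forms, but these are sums over all pairs of edges. On a graph with $n$ nodes and $m$ edges they cost $m^2$ operations, which can be as large as $n^4$. This work asks how much of that cost is necessary. At any fixed depth and for general nonlinearities, we compute both Kernels with $\tilde O(\min\{nm,\,n^{2.9999}\})$ operations, with polylogarithmic dependence on the accuracy and without removing edges. If all node features have the same norm in each layer, matrix multiplication time suffices. For LeakyRelu attention we characterize the cost up to logarithmic factors: computing the Kernels is equivalent to counting, for every pair of nodes, the 4-cycles of a prescribed total node weight. If the Softmax of the original architecture is restored, a single Kernel entry is #P-hard to compute.

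## 1 Introduction

Graph Attention Networks [Vel18] replace the fixed edge weights of a Graph Neural Network by weights computed from the node features. Infinitely wide networks are described by a GP at initialization and by the NTK during training [JGH18]. Cobanoglu [Cob23] derived both Kernels for GAT\*, an attention model in which an elementwise nonlinearity takes the place of the Softmax.

These Kernels turned out to be expensive. On Pubmed, [Cob23] reports two minutes for the Graph Neural Tangent Kernel (GNTK). The GAT\* Kernels took 25 hours, on a larger machine and after 90% of the edges had been removed.

This work asks what attention adds to the cost of an infinite width Kernel. The main contributions are:

- an expansion that reduces the GAT\* Kernels to a counting problem whose node weights are the rounded logarithms of the feature norms (Theorem 3.1);
- deterministic algorithms with $\tilde O(nm)$ and $\tilde O(n^{2.9999})$ operations (Theorem 3.3);
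- a converse reduction, which shows that for LeakyRelu the counting problem cannot be avoided (Theorem 3.4);
- a proof that the Softmax Kernel is #P-hard (Theorem 3.5).

### 1.1 Notation

$A$ is a symmetric 0-1 adjacency matrix with self loops and $m$ nonzero entries, and $N(i)=\{s:A_{si}=1\}$. The Hadamard Product is $\odot$, the positive semidefinite order is $\preceq$, and $\omega<2.38$ is the exponent of matrix multiplication [CW90]. The *blocks* of a symmetric matrix $\Lambda$ are
$$\Lambda[i,j]=\begin{pmatrix}\Lambda_{ii}&\Lambda_{ij}\\ \Lambda_{ij}&\Lambda_{jj}\end{pmatrix}.$$
For $B\ge2$, we call $\Lambda$ *$B$-bounded* if all its blocks are positive semidefinite and $1/B\le\Lambda_{ii}\le B$. A function $f:\mathbb R\to\mathbb R$ is *admissible* if it is Lipschitz or has bounded variation. Its dual is
$$\kappa_f(R)=\mathbb E[f(u)f(v)]\quad\text{with }(u,v)\sim N(0,R).$$

Accuracy $\varepsilon\le1/2$ means entrywise additive error at most $\varepsilon$. An *operation* is an arithmetic operation, a comparison, an elementary function or an evaluation of $\kappa_f$. The dual is itself elementary for Relu, LeakyRelu, the Error function and their derivatives. Constants may depend on the nonlinearities and the depth. The notation $\tilde O$ hides factors polylogarithmic in $n$, $B$, $1/\varepsilon$ and the size of any integer labels.

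### 1.2 Attention Kernels generalize Convolution Kernels

A layer of the GNTK aggregates a matrix $M$ by forming $AMA$, which costs $O(\min\{nm,n^{\omega+o(1)}\})$. An attention layer puts a weight on each term of this product:
$$S_f(M)_{ij}=\sum_{s\in N(i)}\sum_{t\in N(j)}M_{st}\;\kappa_f\big(\Lambda[i,j]+\Lambda[s,t]\big).\tag{1}$$
For $f=1$ this is $AMA$. In general the weight couples all four indices, and evaluating (1) for all $i,j$ takes $m^2$ terms. We compare (1) with a simpler way of coupling four indices.

**Definition 1.1 (Balanced Product).** For integer node labels $a\in\mathbb Z^n$ and $d\in\mathbb Z$,
$$Z_{a,d}(M)_{ij}=\sum_{s\in N(i)}\sum_{t\in N(j)}M_{st}\;\mathbf 1[a_i-a_j-a_s+a_t=d].$$

For a 0-1 matrix $M$, this counts the ways to complete the pair $(i,j)$ to a 4-cycle $i,s,t,j$ of signed node weight $d$.

## 2 Related Work

Hron et al. [Hro20] obtained the infinite width limit of attention and studied tractable substitutes for the Softmax. The GAT\* Kernels of [Cob23] build on this and are evaluated through a sparse $n^2\times n^2$ matrix. Ayday, Yang and Ghoshdastidar [AYG26] derive GP limits for several graph attention models. They give a matrix formula for linear attention, while their general formula is again a sum over two neighborhoods. Sampling random heads gives an estimate whose cost grows like $\varepsilon^{-2}$. We know of no earlier high accuracy algorithm that improves on $m^2$ for nonlinear attention.

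One formula in [Cob23] needs a correction. Its operator $\gamma_A$ gives the attention logits a covariance proportional to $\Lambda_{ij}+\Lambda_{it}+\Lambda_{sj}+\Lambda_{st}$. The two halves $c_1,c_2$ of the attention vector are independent in the model, so the middle terms vanish. We use the resulting covariance, which agrees with [AYG26]. We make no claim about the tied model $c_1=c_2$.

Our expansion adapts the hierarchical partition of the Fast Multipole Method [GR87]. The subcubic algorithm rests on the recent discovery that 4-cliques in 3-uniform hypergraphs can be found faster than by exhaustive search, due to Fischer [Fis26], Alman et al. [Alm26] and Chan et al. [Cha26]. We need this fact in the form of an arithmetic circuit, so we include a short proof based on Pan's aggregation technique [Pan78]. No novelty is claimed for that statement (Lemma A.4). Hashing modulo a prime and separating frequent from rare weights are standard tools for exact weight problems.

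Detecting axis-parallel squares in a 0-1 matrix is a special case of the Balanced Product. Dudek et al. [Dud26] reduce 4-term arithmetic progressions to squares, and Corollary 3.2 follows their idea.

## 3 Computing Infinite Width Graph Attention Kernels

We first recall the Kernels. We then reduce them to Balanced Products, give the algorithms and prove the converse.

### 3.1 Recap: GAT\*

A layer with input $G\in\mathbb R^{d\times n}$, $H$ heads and independent standard Gaussian weights computes
$$L^h_{si}=\frac{\langle c_1^h,G_{\cdot s}\rangle+\langle c_2^h,G_{\cdot i}\rangle}{\sqrt d},\qquad F_{\cdot i}=\frac1{\sqrt{Hd}}\sum_{h=1}^H\sum_{s\in N(i)}\sigma_1(L^h_{si})\,W^hG_{\cdot s},$$
and passes on $\sigma_2(F)$. This is the model of [Cob23] with $\sigma_1(0)=0$, $\sigma_w^2=1$ and $\sigma_c^2=2$. Other variances can be absorbed into $\sigma_1$. We assume that $\sigma_1,\sigma_2$ are Lipschitz and that their derivatives have bounded variation.

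**Definition 3.1 (GAT\*GP and GAT\*NTK).** Let $\Lambda^0=\Omega^0=X^TX/d_0$. In layer $l$ put $\Lambda=\Lambda^{l-1}$ and $\Omega=\Omega^{l-1}$, and use this $\Lambda$ in (1). The GP Kernel $K^l$ and the NTK $\Theta^l$ are
$$K^l=S_{\sigma_1}(\Lambda),\qquad \Theta^l=S_{\sigma_1}(\Omega)+S_{\dot\sigma_1}(\Lambda\odot\Omega)+\Omega\odot S_{\dot\sigma_1}(\Lambda).$$
The inputs of the next layer are
$$\Lambda^l_{ij}=\kappa_{\sigma_2}(K^l[i,j]),\qquad \Omega^l_{ij}=\Lambda^l_{ij}+\Theta^l_{ij}\,\kappa_{\dot\sigma_2}(K^l[i,j]).$$

This is the layer recursion of [Cob23], regrouped and with the correction from Section 2. We take it as the definition of the Kernels. The input of our algorithms is $A$ together with $\Lambda^0$.

### 3.2 Reduction to Balanced Products

**Theorem 3.1 (Expansion).** Let $f$ be admissible and let $\Lambda$ be $B$-bounded. With $\tilde O(n^2)$ operations one can compute $O(\log^{10}(B/\varepsilon))$ tuples $(g^r,h^r,a^r,d^r)$, with $g^r,h^r\in\mathbb R^{n\times n}$, $a^r\in\mathbb Z^n$ and $d^r\in\mathbb Z$, such that for all $i,j,s,t$
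$$\Big|\kappa_f\big(\Lambda[i,j]+\Lambda[s,t]\big)-\sum_r g^r_{ij}\,h^r_{st}\,\mathbf 1[a^r_i-a^r_j-a^r_s+a^r_t=d^r]\Big|\le\varepsilon.$$
The label $a^r_v$ depends only on $\Lambda_{vv}$. The labels and offsets are at most $(B/\varepsilon)^{O(1)}$ in absolute value, and the entries of $g^r,h^r$ are at most $2^{O(\log^2(B/\varepsilon))}$.

The proof is given in A.1.

*Proof sketch.* The dual $\kappa_f$ is analytic on positive definite matrices, however rough $f$ is. A sum of two blocks is singular only if both have rank one and the same range. This forces $\Lambda_{ii}/\Lambda_{jj}=\Lambda_{ss}/\Lambda_{tt}$, which is a balance condition on logarithms. We group the quadruples by how far they are from balance and use polynomial approximations within each group.

It follows that
$$S_f(M)\approx\sum_r g^r\odot Z_{a^r,d^r}(M\odot h^r)\tag{2}$$
with accuracy $\varepsilon n^2\max|M_{st}|$.

### 3.3 Algorithms

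**Theorem 3.2 (Balanced Product).** $Z_{a,d}(M)$ can be computed exactly with $\tilde O(nm)$ operations, and also with $\tilde O(n^{2.9999})$ operations.

The proof is given in A.2.

*Proof sketch.* For the first bound we fix the opposite corners $i,t$ of the 4-cycle and match $N(i)$ against $N(t)$ by label. For the second, we reduce to small, distinct labels. Writing these as cyclic differences turns the 4-cycle into a tetrahedron.

**Theorem 3.3 (GAT\*GP and GAT\*NTK).** Fix the depth $L$, and suppose that all $\Lambda^l$ and $K^l$ are $B$-bounded. Then $K^L$ and $\Theta^L$ can be computed deterministically to accuracy $\varepsilon$ with

1. $\tilde O(nm)$ operations and $\tilde O(n^2)$ memory;
2. $\tilde O(n^{2.9999})$ operations;
3. $\tilde O(n^{\omega+o(1)})$ operations, if every $\Lambda^l$ has a constant diagonal.

The proof is given in A.3. Up to logarithmic factors, the first bound is the cost of the GNTK by sparse matrix products. The third is its cost by dense products. A constant diagonal is what Layer Normalization before each attention layer produces.

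### 3.4 Equivalence for LeakyRelu

From now on $\sigma_1(x)=\max(x,\alpha x)$ with a fixed rational $\alpha\in[0,1)$.

**Theorem 3.4 (Converse).** Let $M$ be a 0-1 matrix, and let $|a_v|,|d|\le U$ with $U\ge1$. Then $Z_{a,d}(M)$ can be recovered exactly, with $\tilde O(n^2)$ additional operations, from four one layer Kernels $K^1$ given to accuracy $(nU)^{-O(1)}$. Their graph has $4n$ nodes and $O(m)$ edges, and their inputs $\Lambda^0$ are $2$-bounded.

*Proof sketch.* We encode the labels in the norms of parallel feature vectors and perturb the Gram matrix by $h$. Unbalanced quadruples respond smoothly in $h$. Each balanced quadruple responds with a term of order $h^{3/2}$, caused by the kink of $\sigma_1$.

**Corollary 3.1 (Equivalence).** Let $B$, $1/\varepsilon$ and all labels be polynomial in $n$. Computing the GAT\* Kernels of fixed depth reduces to $\tilde O(1)$ Balanced Products of 0-1 matrices. Conversely, such a product reduces to $O(1)$ Kernels of depth one. Both reductions take $\tilde O(n^2)$ operations and preserve $n$ and $m$ up to constant factors.

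**Corollary 3.2 (Arithmetic Progressions).** Let $1\le k\le N^{1/3}$. The 4-term arithmetic progressions in a subset of $\{1,\dots,N\}$ can be counted from four one layer Kernels with $n=O(N/k)$ and $m=O(Nk)$, given to accuracy $N^{-O(1)}$, using $\tilde O(n^2)$ further operations.

The three statements are proved in A.4.

Taking $k=\lfloor N^{1/3}\rfloor$, a Kernel algorithm with exponent $\gamma$ counts progressions with $\tilde O(N^{2\gamma/3})$ operations. The best bound we know of, even for detecting one progression, is $O(N^{1.9202})$ [Rec26]. Any $\gamma<2.88$ would improve on it, whereas the GNTK has exponent at most $\omega$. Moreover, $nm=O(N^2)$ for every $k$. A polynomial improvement of Theorem 3.3(1) at any density $m=n^{1+\Omega(1)}$ therefore gives a truly subquadratic algorithm for progressions. All known algorithms of that kind use techniques from fast matrix multiplication [Col26].

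### 3.5 Softmax Attention

The Softmax was removed in [Cob23] for lack of a closed form. With the Softmax restored, one layer on features $x_v$ has the covariance
$$K^{\rm soft}_{ij}=\sum_{s\in N(i)}\sum_{t\in N(j)}\langle x_s,x_t\rangle\,\mathbb E[\pi_{si}\pi_{tj}],\qquad \pi_{si}=\frac{e^{\sigma_1(L_{si})}}{\sum_{s'\in N(i)}e^{\sigma_1(L_{s'i})}},$$
where $L_{si}=\langle c_1,x_s\rangle+\langle c_2,x_i\rangle$.

**Theorem 3.5 (Softmax).** Given rational features of norm at most one and $b$ in unary, computing one entry of $K^{\rm soft}$ to accuracy $2^{-b}$ is #P-hard under polynomial time Turing reductions. This holds already for a star together with an isolated node.

The proof is given in A.5. Thus no closed form for this Kernel can be evaluated in polynomial time unless $\mathrm{FP}=\#\mathrm P$.

## 4 Discussion & Conclusion

The GAT\* Kernels can be computed on the full graph without visiting all pairs of edges. For LeakyRelu, what they add to a convolution Kernel is a counting problem on the feature norms. That problem disappears when the norms are equal.

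The bounds are asymptotic. The logarithmic factors and constants are large, and we have not implemented the algorithms. The hardness results concern high accuracy and do not rule out fast, rough Monte Carlo estimates. The exponent $2.9999$ is not optimized. By Corollary 3.1, finding the true exponent is now a question about counting 4-cycles.

## A Appendix

### A.1 Expansion (Theorem 3.1)

**Lemma A.1.** Let $R,R'\succeq0$ be $2\times2$ matrices with diagonal entries in $[1/B,2B]$, and let $\delta=\|R-R'\|\le1$. Then $|\kappa_f(R)-\kappa_f(R')|=O(B\delta^{1/3})$.

*Proof.* Put $(u,v)=R^{1/2}g$ and $(u',v')=R'^{1/2}g$ for one standard Gaussian $g$. Since $\|R^{1/2}-R'^{1/2}\|\le\sqrt\delta$, both $\mathbb E(u-u')^2$ and $\mathbb E(v-v')^2$ are at most $\delta$. For Lipschitz $f$, Cauchy-Schwarz gives the bound $O(\sqrt{B\delta})$.

If $f$ has bounded variation, it is bounded. A fixed point $z$ lies between $u$ and $u'$ with probability at most
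$$\mathbb P(|u-z|\le\delta^{1/3})+\mathbb P(|u-u'|>\delta^{1/3})\le(\sqrt B+1)\delta^{1/3}.$$
Integrating against the variation of $f$ bounds $\mathbb E|f(u)-f(u')|$. The same holds for $v$. ∎

**Lemma A.2.** Let $R_0\succ0$ and $\|R_0\|\le4B$. With $\tilde O(1)$ operations one can compute a polynomial of degree $O(\log(B/\varepsilon))$ in the entries of $R$ that is within $\varepsilon/2$ of $\kappa_f(R)$ whenever $\pm(R-R_0)\preceq R_0/100$. Its coefficients are at most $(B+\|R_0^{-1}\|)^{O(\log(B/\varepsilon))}$.

*Proof.* Write $R=R_0^{1/2}(I+Y)R_0^{1/2}$ and $(u,v)=R_0^{1/2}g$. Then
$$\kappa_f(R)=\int_{\mathbb R^2} f(u)f(v)\,\frac{\exp(-\tfrac12g^T(I+Y)^{-1}g)}{2\pi\sqrt{\det(I+Y)}}\,dg.$$
Let the three entries of the symmetric matrix $Y$ be complex, of modulus at most $1/8$. Then $\|(I+Y)^{-1}-I\|\le1/3$ and $|\det(I+Y)-1|<1/2$. Since $|f(u)f(v)|=O(B(1+|g|^2))$, the integral is holomorphic and $O(B)$ on this polydisc.

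Tensor product Chebyshev interpolation of degree $k$ in each variable on $[-\frac1{100},\frac1{100}]^3$ therefore has error $O(B2^{-k})$ and coefficients at most $B2^{O(k)}$. The hypothesis on $R$ puts $Y$ in this cube. Take $k=O(\log(B/\varepsilon))$ and substitute $Y=R_0^{-1/2}RR_0^{-1/2}-I$. ∎

Let $\tau\in(0,1)$, and consider matrices
$$P=\begin{pmatrix}r_1^2&\rho r_1r_2\\ \rho r_1r_2&r_2^2\end{pmatrix}\quad\text{with }r_1,r_2>0\text{ and }\mu:=1-|\rho|\ge\tau.$$
The *slope* of $P$ is $x(P)=\log(r_1/r_2)$. For a constant $c>0$, the *type* of $P$ records whether $\rho\ge0$, together with the integer parts of $\frac1c\log r_1$, $\frac1c\log r_2$ and $\frac1c\log\mu$.

**Lemma A.3.** The following holds for a small enough absolute constant $c$. Suppose that $Q,Q'$ have the same type, that $r_2(P)\ge r_2(Q')/2$, and that
$$|x(Q)-x(Q')|\le c\max\{\sqrt\tau,\ |x(P)-x(Q')|\}.$$
Then $\pm(Q-Q')\preceq(P+Q')/100$.

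*Proof.* Multiplying all three matrices on both sides by one invertible diagonal matrix shifts their slopes equally and preserves the order $\preceq$. So assume that $Q'$ has unit diagonal and that $Q,Q'$ have $\rho\ge0$. Put $x=x(P)$ and $y=x(Q)$. Equality of the original types gives
$$r_1(Q),\ r_2(Q),\ \mu(Q)/\mu(Q')=1+O(c),\qquad |y|\le2c.$$

Every matrix of the above form satisfies
$$\xi^TP\xi\ge\tfrac12(r_1\xi_1\pm r_2\xi_2)^2\qquad\text{and}\qquad \xi^TP\xi\ge\mu\,(r_1^2\xi_1^2+r_2^2\xi_2^2),$$
where the sign is that of $\rho$. Fix $\xi$ with $\xi^T(P+Q')\xi=1$. Then
$$|\xi_1+\xi_2|\le\sqrt2,\qquad |e^x\xi_1\pm\xi_2|\le2\sqrt2,\qquad \mu(Q')|\xi|^2\le1.$$
Hence $\sqrt\tau|\xi_1|\le1$ and $|e^x\mp1|\,|\xi_1|\le3\sqrt2$. Since $|e^x\mp1|\ge\frac12\min\{1,|x|\}$, the two bounds on $|y|$ give $|y\xi_1|=O(c)$.

Now compare, with $r_1,r_2$ the parameters of $Q$,
$$\xi^TQ\xi=r_2^2(e^y\xi_1+\xi_2)^2-2\mu(Q)r_1r_2\xi_1\xi_2,\qquad \xi^TQ'\xi=(\xi_1+\xi_2)^2-2\mu(Q')\xi_1\xi_2.$$
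The first terms differ by $O(c)$, and so do the second terms. ∎

*Proof of Theorem 3.1.* Let $P_{ij}$ be $\Lambda[i,j]$ with its off-diagonal entries multiplied by $1-\tau$. By Lemma A.1, some $\tau=(\varepsilon/B)^{O(1)}$ makes the resulting change in $\kappa_f$ at most $\varepsilon/2$. The matrices $P_{ij}$ have $\mu\ge\tau$ and fall into $O(\log^3(B/\varepsilon))$ types.

**Labels.** For $k\ge0$ put
$$\ell_k=2^{k-1}c\sqrt\tau,\qquad a^k_v=\Big\lfloor\frac{\log\sqrt{B\Lambda_{vv}}}{\ell_k}\Big\rfloor,\qquad D_k=a^k_i-a^k_j-a^k_s+a^k_t.$$
All labels vanish after $O(\log(B/\varepsilon))$ levels. Since $a^{k+1}_v=\lfloor a^k_v/2\rfloor$, the value $D_{k+1}$ is determined by $D_k$ and the parities of the four labels at level $k$. Also $|D_k-2D_{k+1}|\le2$.

Let $C=2+\lceil2/c\rceil$. Then $|D_{k+1}|>C$ implies $|D_k|>C$. So every quadruple $(i,j,s,t)$ is of exactly one of two kinds:

- *near*, meaning $|D_0|\le C$, in which case we give it level $0$;
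- *far*, meaning $|D_k|>C\ge|D_{k+1}|$ for a unique level $k$, in which case $|D_k|\le2C+2$.

**Cells.** Partition the quadruples by their level $k$, the value $d$ of $D_k$, the four parities at level $k$, and the types of $P_{ij}$ and $P_{st}$. There are $O(\log^7(B/\varepsilon))$ cells. The indicator of each cell has the form
$$\mathbf 1[(i,j)\in\mathcal I]\;\mathbf 1[(s,t)\in\mathcal S]\;\mathbf 1[D_k=d].$$

**One cell.** Either $r_2(P_{ij})\ge r_2(P_{st})/2$ throughout $\mathcal I\times\mathcal S$, or the same holds with the pairs exchanged. The cases are symmetric, so assume the first.

Fix $(i,j)\in\mathcal I$. Choose a pair in $\mathcal S$ that completes it to a quadruple of the cell, and let $Q'$ be the matrix of that pair. After sorting $\mathcal S$ by $a_s^k-a_t^k$, this takes one lookup. If there is no such pair, all coefficients for $(i,j)$ are set to zero.

Every other completion $(s,t)$ has the same value of $a^k_s-a^k_t$, so $|x(P_{st})-x(Q')|\le2\ell_k$. In a near cell, $2\ell_0=c\sqrt\tau$. In a far cell,
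$$|x(P_{ij})-x(Q')|\ge(|d|-2)\ell_k\ge2\ell_k/c.$$
Thus Lemma A.3 applies in both cases. Lemma A.2 with $R_0=P_{ij}+Q'$ gives a polynomial in the entries of $P_{st}$ that approximates $\kappa_f(P_{ij}+P_{st})$ for all completions at once.

Each of its $O(\log^3(B/\varepsilon))$ monomials gives one tuple. Let $g_{ij}$ be the coefficient of the monomial, and let $h_{st}$ be its value at $P_{st}$. Set them to zero outside $\mathcal I$ and $\mathcal S$ respectively. The size bounds follow from $\|R_0^{-1}\|\le B/\tau$. ∎

### A.2 Balanced Product (Theorem 3.2)

*Proof of the first bound.* Fix $(i,t)$. Group the nodes $s\in N(i)$ by label, and sum $M_{st}$ in each group. For each $j\in N(t)$, add the sum of the group with label $a_i-a_j+a_t-d$ to entry $(i,j)$ of the output. Up to logarithmic factors, the total cost is $\sum_{i,t}(|N(i)|+|N(t)|)=2nm$. The memory is $O(n^2)$. ∎

In the rest of this section, the index $r$ is taken modulo 4.

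**Lemma A.4 (cf. [Fis26, Alm26, Cha26]).** Let $F_1,\dots,F_4$ be arrays on $[N]^4$ such that $F_r$ does not depend on $w_r$. The form
$$\mathcal T=\sum_{w\in[N]^4}F_1(w)F_2(w)F_3(w)F_4(w)$$
has an arithmetic circuit of size $O(N^{3.996})$, which can be constructed within the same bound.

*Proof.* Let $q=2^{10}$, let $\ell$ be a multiple of 64, and put $J=2^{\ell/16}$. After padding $N$ by a constant factor, assume that $N=J^{1/4}q^\ell$.

By the Gilbert-Varshamov bound, a greedy binary code of length $\ell/2$ and distance $\ell/8$ has at least $J$ words. Append to each word its complement. We obtain $J$ words in $\{0,1\}^\ell$ such that, for any distinct $u,u'$, at least $\ell/8$ positions $g$ have $u_g=1$ and $u'_g=0$.

Cutting each index range into $J^{1/4}$ pieces writes $\mathcal T$ as a sum of $J$ instances of side $q^\ell$. Index these instances by the words $u$. Let $\mathcal X=[q]^{\mathbb Z_4\times[\ell]}$. In instance $u$, read digit $g$ of $w_r$ from coordinate $(r+u_g,g)$ of $x\in\mathcal X$. The instance becomes $\sum_x\prod_rF_{r,u}(x)$, where $F_{r,u}$ ignores the $\ell$ coordinates $(r+u_g,g)$. With $\bar F_r=\sum_uF_{r,u}$,
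$$\mathcal T=\sum_{x}\prod_r\bar F_r(x)\;-\sum_{\substack{u^1,\dots,u^4\\ \text{not all equal}}}\ \sum_x\prod_rF_{r,u^r}(x).$$

**First term.** Store all $F_{r,u}$ for a given $r$ in one array indexed by $([q]\cup\{*\})^{4\ell}$, with $*$ in the ignored coordinates and zeros in all unused entries. For one coordinate after another, add the $*$-slice to the other $q$ slices (Yates' algorithm). This tabulates $\bar F_r$ with $O(\ell(q+1)^{4\ell})$ additions.

**Mixed terms.** Choose $r$ with $u^r\ne u^{r+1}$. By the code property, there is a set $E$ of $\ell/8$ coordinates $(r+1,g)$ ignored by both factors $r$ and $r+1$. Call the other two factors $V$ and $V'$. Each ignores $\ell$ coordinates outside $E$, so we can choose disjoint sets $E_1,E_2$ of size $\ell/8$ among these, ignored by $V$ and $V'$ respectively.

Once all coordinates outside $E\cup E_1\cup E_2$ are fixed, $\sum_{x_E}VV'$ is a product of square matrices of side $q^{\ell/8}$. Since $\omega<2.4$, all these products together cost $O(q^{4\ell-0.6\ell/8})$. Multiplying by the factors $r,r+1$ and summing costs $O(q^{4\ell-\ell/8})$. There are fewer than $J^4=2^{\ell/4}$ mixed terms, and $q^{0.6\ell/8}=2^{3\ell/4}$. So their total cost is $O(q^{4\ell})$.

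Finally, $N=(2^{1/64}q)^\ell$ and $4\log(q+1)/\log(2^{1/64}q)<3.995$. ∎

*Proof of the second bound.* Put $(b_1,b_2,b_3,b_4)=(a-d,-a,a,-a)$ and consider
$$\mathcal Z=\sum_{v_1,\dots,v_4}\mathbf 1\Big[\sum_rb_r(v_r)=0\Big]\prod_rW_r(v_r,v_{r+1}).$$
At $(W_1,W_2,W_3)=(A,M,A)$ we have $\partial\mathcal Z/\partial W_4(j,i)=Z_{a,d}(M)_{ij}$. By the Baur-Strassen theorem [BS83], a circuit for a polynomial can be converted into a circuit for all its first partial derivatives with constant overhead. It therefore suffices to construct a small circuit for $\mathcal Z$. We call the range of $v_r$ *part $r$*, and put $P=n^{1.0001}$ and $k=\lceil n^{0.0002}\rceil$.

**Step 1: small labels.** A nonzero label sum has $\tilde O(1)$ prime divisors. Hence, for some prime $p\in[P,2P]$, only $\tilde O(n^4/P)$ quadruples have a sum that is nonzero but divisible by $p$. To find such a prime, count the quadruples with sum $0\bmod p$ by FFT for every $p$, and take the minimum. This costs $\tilde O(P^2)$.

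Group the pairs $(v_1,v_2)$, and the pairs $(v_3,v_4)$, by their exact label sums. List all combinations of groups that cancel modulo $p$ but not over $\mathbb Z$, and subtract their terms one by one. This costs $\tilde O(n^2+n^4/P)$. It remains to compute $\mathcal Z$ with labels in $\mathbb Z_p$.

**Step 2: frequent labels.** For every label that occurs more than $k^2$ times in part 1, tabulate for all $v_2,v_4$ the sum of $W_4(v_4,v_1)W_1(v_1,v_2)$ over the nodes $v_1$ with that label. Do the same in part 3, with $W_2W_3$, for every label that occurs more than $k$ times. By fast multiplication of $k\times k$ submatrices, these tables cost $O(n^3k^{-0.6})$ in total.

There are at most $n^3/k^2$ choices of $v_2$, $v_4$ and a frequent label of part 1. Each choice determines the label of $v_3$. The sum over $v_3$ is then either in a table or has at most $k$ terms. This accounts for all quadruples in which $v_1$ has a frequent label, at a further cost of $O(n^3/k)$.

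Delete these nodes from part 1, and repeat for the other three parts. Every label now occurs at most $k^2$ times per part. The remaining sum splits into at most $k^8$ subproblems in which the labels within each part are distinct.

**Step 3: distinct labels.** Identify the nodes with their labels in $[0,p)$, and extend each $W_r$ by zero. The constraint is $\sum_rv_r\in\{0,p,2p,3p\}$. Write $v_r$ as a vector $\vec v_r$ of four digits in base $b=\lceil p^{1/4}\rceil$.

The entries of $\sum_r\vec v_r$ are below $4b$, so only $O(1)$ values of this vector satisfy the constraint. Treat each value separately and subtract it from $\vec v_4$. The constraint becomes $\sum_r\vec v_r=0$ in $\mathbb Z^4$. Every solution has a unique representation
$$\vec v_r=w_r-w_{r+1},\qquad w_r\in\mathbb Z^4,\qquad (w_r)_r=0.$$
Each $w_r$ ranges over $O(b^3)=O(p^{3/4})$ values, and $W_r(\vec v_r,\vec v_{r+1})$ does not depend on $w_{r+3}$. Lemma A.4 therefore solves the subproblem at cost $O(P^{2.997})$.

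The total cost is
$$\tilde O\big(P^2+n^4/P+n^3k^{-0.6}+k^8P^{2.997}\big)=\tilde O(n^{2.9999}).\qquad∎$$

### A.3 GAT\*GP and GAT\*NTK (Theorem 3.3)

*Proof.* A layer consists of four sums of the form (1) and $O(n^2)$ entrywise operations. Equation (2) and Theorem 3.2 give the first two bounds for each sum. If $\Lambda$ has a constant diagonal, every labeling in Theorem 3.1 is constant. Then $Z_{a,d}(M)$ is either $AMA$ or zero, which gives the third bound.

It remains to control errors across layers. Suppose that $\Lambda^l$ or $K^l$ is known to accuracy $\delta\le1/(10B)$. Symmetrize the approximation, and in the third case replace its diagonal entries by their average. Then add $2\delta$ to the diagonal. The result is $2B$-bounded and has accuracy $3\delta$, so Theorem 3.1 and Lemma A.1 apply to it.

At fixed depth, all entries in Definition 3.1 are at most $(nB)^{O(1)}$. By Lemma A.1, each step turns an input error $\delta$ into an output error of at most $(nB)^{O(1)}\delta^{1/3}$. There are $O(1)$ steps, so an internal accuracy of $(\varepsilon/nB)^{O(1)}$ suffices. ∎

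### A.4 Equivalence (Theorem 3.4, Corollaries 3.1 and 3.2)

*Proof of Theorem 3.4.* We may assume that $n$ is large. Take four copies $I,J,S,T$ of the node set. Join $i\in I$ to $s\in S$ if $A_{si}=1$, join $j\in J$ to $t\in T$ if $A_{tj}=1$, and add self loops.

Let $\beta=1/(n^4U)$. Put $r_i=e^{\beta(a_i-d)}$ on $I$, and $r_v=e^{\beta a_v}$ on the other copies. Balanced quadruples satisfy $r_ir_t=r_jr_s$. All others satisfy $|r_ir_t-r_jr_s|\ge\beta/2$.

For $h\ge0$, let $\Lambda^0$ be the Gram matrix of
$$x_i=r_ie,\qquad x_j=r_je,\qquad x_s=r_s(e+\sqrt h\,y_s),\qquad x_t=r_t(e+\sqrt h\,y_t).$$
Here $e$ is a unit vector, and the vectors $y_s,y_t\perp e$ have the Gram matrix
$$\begin{pmatrix}I_n&M/n\\ M^T/n&I_n\end{pmatrix}\succeq0.$$
Call the resulting one layer Kernel $K(h,M)$.

For $i\in I$ and $j\in J$, the terms of $K_{ij}$ that use a self loop do not depend on $M$. Every other term is $\phi(h,\mu)=r_sr_t(1+h\mu)\,\kappa_{\sigma_1}(R)$, where $\mu=M_{st}/n$ and
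$$R_{11}=r_i^2+r_s^2(1+h),\qquad R_{22}=r_j^2+r_t^2(1+h),\qquad R_{12}=r_ir_j+r_sr_t(1+h\mu).$$
Expanding gives
$$\det R=(r_ir_t-r_jr_s)^2+\big(4-4\mu+O(\beta U)\big)h+r_s^2r_t^2(1-\mu^2)h^2.$$
Since $R_{12}>0$, the arc-cosine formula [CS09] reads
$$\kappa_{\sigma_1}(R)=\frac{1+\alpha^2}2R_{12}+\frac{(1-\alpha)^2}{2\pi}R_{12}\,\chi\!\Big(\frac{\det R}{R_{12}^2}\Big),\qquad \chi(w)=\sqrt w-\arctan\sqrt w.$$
On $(0,1]$ we have $\chi(w)=w^{3/2}/3+O(w^{5/2})$, $\chi'(w)=O(1)$ and $\chi''(w)=O(w^{-1/2})$.

Set $h=\beta^4$ and $\Delta\phi=\phi(2h,\mu)-2\phi(h,\mu)+\phi(0,\mu)$.

- For an unbalanced quadruple, $\det R\ge\beta^2/4$ throughout. Hence $\Delta\phi=O(h^2/\beta)=O(\beta h^{3/2})$.
- For a balanced quadruple, the constant term of $\det R$ vanishes. Hence
$$\Delta\phi=\big(c_\alpha(1-\mu)^{3/2}+O(\beta U)\big)h^{3/2},\qquad c_\alpha=\frac{(2^{3/2}-2)(1-\alpha)^2}{3\pi}>0.$$

Put $E(h)=K(h,0)-K(h,M)$, so that $E(0)=0$. Summing over at most $n^2$ terms gives
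$$h^{-3/2}\big(E(2h)-2E(h)\big)_{ij}=c_\alpha\big(1-(1-1/n)^{3/2}\big)\,Z_{a,d}(M)_{ij}+O(n^{-2}).$$
The coefficient on the right is at least $c_\alpha/n$. Four Kernels of accuracy $h^{3/2}n^{-2}$ therefore determine the integer $Z_{a,d}(M)_{ij}$ by rounding.

By Lemma A.1, the inputs may be rounded to $O(\log(nU))$ bits, with a small multiple of the identity added to keep them positive semidefinite. ∎

*Proof of Corollary 3.1.* One direction is Theorem 3.4. For the other, use (2) in every layer as in A.3. By the size bounds of Theorem 3.1, each matrix $M\odot h^r$ can be rounded to $\tilde O(1)$ binary digits with negligible effect. Splitting by sign and by digit writes it as a linear combination of $\tilde O(1)$ matrices with entries in $\{0,1\}$. The map $Z_{a,d}$ is linear. ∎

*Proof of Corollary 3.2.* Let $Y$ be the given set. Put $p=6k-1$, $q=6k+1$ and $g=2p-3q$. For any integers $i,j,\delta$, the numbers
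$$z_0=pi+2g\delta,\qquad z_1=qj+g\delta,\qquad z_2=2qj-pi,\qquad z_3=3q(j+\delta)-2p(i+\delta)$$
form an arithmetic progression.

The integers $p,q$ are coprime, $2g$ is invertible modulo $p$, and $g$ is invertible modulo $q$. So each pair $(z_0,z_1)\in[N]^2$ arises from exactly one triple with $0\le\delta<pq$. In that triple, $|i|,|j|$ and $\delta$ are $O(N/k+k^2)=O(N/k)$.

Take four copies $I,J,S,T$ of a sufficiently large interval of $O(N/k)$ integers, and label each node by its integer. For $0\le\delta<pq$, join $i\in I$ to $i+\delta\in S$ if $z_0\in Y$, and join $j\in J$ to $j+\delta\in T$ if $z_1\in Y$. Together with self loops, this gives $O(Nk)$ edges.

Put $M_{st}=\mathbf 1[3qt-2ps\in Y]$ on $S\times T$, and $M=0$ elsewhere. Then
$$\sum_{i\in I,\,j\in J}\mathbf 1[2qj-pi\in Y]\;Z_{a,0}(M)_{ij}$$
counts each of the $|Y|$ constant progressions once and every other progression twice. Theorem 3.4 completes the proof. ∎

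### A.5 Softmax Attention (Theorem 3.5)

*Proof.* Counting the maximum cuts of a graph is #P-hard [JS93]. The count factors over components, so let $\Gamma$ be connected, with $k\ge2$ vertices. Orient its edges, and let $y_v\in\{0,\pm1\}^{E(\Gamma)}$ be the signed incidence vector of vertex $v$. For a standard Gaussian $g$, put $u_v=\langle y_v,g\rangle$ and $T=\sum_v|u_v|$. Let $r=20k^3$.

**One moment of $T$ counts the maximum cuts.** We have $T=\max_z\langle z,g\rangle$, where $z$ ranges over the distinct vectors $\sum_v\pm y_v$. The number $|z|^2$ is four times the size of the corresponding cut. As $\Gamma$ is connected, a nonzero $z$ determines its signs. Let $c\le k^2/4$ be the size of a maximum cut, and let $\nu\le2^k$ be the number of sign vectors attaining it.

Put $t_z=\langle z,g\rangle_+^r$. Then
$$\sum_zt_z-\sum_{\{z,z'\}}\min(t_z,t_{z'})\le T^r\le\sum_zt_z,$$
where the second sum on the left is over pairs of distinct vectors. For such a pair, $\min(t_z,t_{z'})\le\langle\frac{z+z'}2,g\rangle_+^r$. Since $|z-z'|\ge2$, we also have $|\frac{z+z'}2|^2\le4c-1$. Therefore
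$$\mathbb E\,T^r=\tfrac12(r-1)!!\,(4c)^{r/2}(\nu+\theta),\qquad |\theta|\le4^k\Big(1-\frac1{4c}\Big)^{r/2}\le4^ke^{-10k}.$$
Consecutive possible values of $(4c)^{r/2}$ differ by a factor of at least $2^{10k}$. Knowing $\mathbb E\,T^r$ to accuracy $1$ thus determines first $c$ and then $\nu$.

**The Kernel gives this moment.** Let $\beta,\eta>0$ be small rationals, and let $e_0$ be a new coordinate vector. Build a star whose center $i$ has feature $0$. Give it $2k$ leaves with features $\pm\beta y_v$ and one marked leaf with feature $\eta e_0$. Add leaves with feature $0$ until $|N(i)|$ equals a chosen integer $D\ge2k+2$. Finally, add an isolated node $j$ with feature $e_0$.

Only the marked leaf contributes to $K^{\rm soft}_{ij}$. Its attention weight is 1-Lipschitz in its own logit, so
$$\eta^{-1}K^{\rm soft}_{ij}=\mathbb E\frac1{D+Y}+O(\eta),\qquad Y=\sum_v\big(e^{\beta|u_v|}+e^{-\alpha\beta|u_v|}-2\big).$$
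Choosing $\eta$ exponentially small gives $\mathbb E[1/(D+Y)]$ to any polynomial number of bits.

By partial fractions,
$$\Phi(y)=y^r\Big/\prod_{D=2k+2}^{2k+2+r}(1+y/D)$$
is a linear combination of the functions $1/(D+y)$, with explicit rational coefficients of polynomial bit length. So $r+1$ Kernel entries give $\mathbb E\,\Phi(Y)$ to any polynomial number of bits.

Elementary bounds on the exponential give
$$(1-\alpha)\beta T\le Y\le(1-\alpha)\beta T+\beta^2T^2e^{\beta T},\qquad 1+Y\le e^{\beta T}.$$
Hence $\Phi(Y)=((1-\alpha)\beta T)^re^{O(r\beta T)}$. Once $r\beta$ is below a small constant, it follows that
$$\Big|\frac{\mathbb E\,\Phi(Y)}{((1-\alpha)\beta)^r}-\mathbb E\,T^r\Big|\le O(r\beta)\,\mathbb E[T^{r+1}e^T]\le\beta\,2^{\mathrm{poly}(k)}.$$
The last inequality holds because $T$ is a maximum of at most $2^k$ centered Gaussians of variance at most $k^2$. A choice $\beta=2^{-\mathrm{poly}(k)}$ makes this error at most $1/2$ and keeps all feature norms at most one. ∎
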